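# Convergence of the Whole Sequence in a Trust Region Newton Method for Ridge Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy point set lying near a low-dimensional manifold can be denoised by moving its points onto a ridge of a Gaussian kernel density estimate. Pulkkinen, Mäkelä and Karmitsa introduced a trust region Newton method for this task and proved that a subsequence of its iterates converges to a weak ridge point. We prove convergence of the whole sequence. For almost every sufficiently large sample, the unmodified method converges from every starting point when the ridge dimension is at most three. If one accumulation point is a proper ridge point, this extends to ridge dimension six, and for hypersurface ridges to every dimension and every sample. We also show that an arbitrarily small tilt of the steps, combined with one additional acceptance test, removes all restrictions. The resulting path has finite length for every sample, ridge dimension and starting point, and a tolerance $\varepsilon$ is reached in $o(1/\varepsilon)$ iterations.

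**Keywords:** ridge; density estimation; trust region; Newton method; convergence of iterates; transversality

## 1 Introduction

In applications such as the extraction of blood vessels, fault lines and cosmic filaments, the data is scattered around a curve or a higher-dimensional manifold. Ozertem and Erdogmus [17] proposed to estimate such a structure by a *ridge* of the density of the data, and a statistical theory for this approach was given by Genovese et al. [10]. A point is projected onto the ridge by an ascent iteration whose steps are confined to a subspace spanned by Hessian eigenvectors. The projection is well defined only if this iteration has a limit.

Pulkkinen, Mäkelä and Karmitsa [18] developed the *generalized trust region Newton* (GTRN) method for computing the projection. Their main result [18, Theorem 3.3] states that some subsequence of the iterates converges to a point satisfying a weak form of the ridge conditions. Under further assumptions, this point is a proper ridge point [18, Corollary 3.1]. Neither statement prevents the iterates from drifting along the ridge indefinitely.

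Later work has concentrated on the *subspace-constrained mean-shift* method of [17]. Ghassabeh et al. [11] proved monotonicity of the density values and justified the stopping criteria. Zhang and Chen [22] proved local linear convergence under an eigenvalue gap and a smallness condition on third derivatives. Qiao [19] proved it near *stable* ridges, where the Jacobian of the projected gradient is negative definite on the constraint subspace. The alternative algorithms of Qiao and Polonik [20] are also analyzed under regularity assumptions on the ridge.

The obstacle to a global result is that the Łojasiewicz inequality, on which the usual convergence proofs rest [1], fails for a projected gradient. Dinh, Kurdyka and Orro [9] showed that a projected gradient flow can even accumulate on a closed curve. For certain fixed fields of subspaces, they and Dinh and Kurdyka [8] proved that this does not happen for generic polynomials. In ridge projection, however, the subspaces depend on the objective function and can be discontinuous, and trust region steps need not be small.

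Our contribution has two parts. Let $m$ be the dimension of the ridge and $d$ that of the data. First, we strengthen the results of [18] for the unmodified method.

- Every accumulation point is a weak ridge point (Theorem 3.1).
- If one accumulation point is a proper ridge point, the whole sequence converges for every sample when $m=d-1$, and for almost every sufficiently large sample when $m\le6$ (Theorem 3.3). Together these cases cover all ridge dimensions for $d\le8$.
- If $m\le3$, then for almost every sufficiently large sample the whole sequence converges from every starting point (Theorem 3.4). No eigenvalue gap or stability is assumed.

Second, we show that a small modification of the method converges for all samples, ridge dimensions and starting points (Theorem 3.2). The corresponding statement for the unmodified method is false (Example 3.1).

Several ideas are borrowed. Curves in the critical set that are tangent to the constraint subspaces appear as the obstruction to convergence in [8]. The use of Ax's theorem [3] for Gaussian mixtures is due to Wang (2026), who applied it to critical points; see the account and extension in [2]. The use of the gradient norm is suggested by the description of ridge curves as gradient extremals [13]. The finite length argument for the modified method is that of Absil, Mahony and Andrews [1].

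Section 2 describes the geometry of the ridge sets. Section 3 presents the method and the convergence theorems, and Section 4 discusses what remains open. The geometric lemmata are proved in Appendix A, and the classical results we use are stated in Appendix B.

## 2 Density Estimate and Ridge Geometry

This section concerns the objective function only. Subsection 2.1 defines the ridge sets and the curves that can obstruct convergence. Subsection 2.2 lists the degeneracies that almost every sample avoids.

### 2.1 Ridge Sets and Flat Arcs

For a sample $Y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$ and a bandwidth $h>0$, the Gaussian log-kernel density estimate is
$$\hat p(x)=\log\Big(\frac1{N(2\pi h^2)^{d/2}}\sum_{i=1}^Ne^{-\|x-y_i\|^2/(2h^2)}\Big).$$
It is real analytic, and its superlevel sets are compact. Let $w_i(x)$ be the terms of the sum, normalized to add up to one, and let $\mu=\sum_iw_iy_i$. The gradient and Hessian of $\hat p$ are
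$$g=h^{-2}(\mu-x),\qquad H=h^{-4}\sum_iw_i(y_i-\mu)(y_i-\mu)^T-h^{-2}I. \tag{1}$$
Hence $H\succeq-h^{-2}I$. The second and third derivatives are polynomials in the weights, so their operator norms are bounded on $\mathbb R^d$ by a constant $L$.

Fix $0\le m<d$ and put $n=d-m$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H(x)$. A subspace is *admissible* at $x$ if it equals $\operatorname{span}(v_{m+1},\dots,v_d)$ for some corresponding orthonormal eigenbasis $v_1,\dots,v_d$. A limit of subspaces that are admissible at points tending to $x$ is admissible at $x$. We write $U$ for the open set where $\lambda_1>\dots>\lambda_{m+1}$, with $U=\mathbb R^d$ if $m=0$.

**Definition 2.1** ([18]). The *weak ridge set* and the (proper) *ridge set* are
$$\tilde R=\{x\mid\lambda_{m+1}(x)\le0\text{ and }g(x)\perp E\text{ for some }E\text{ admissible at }x\},$$
$$R=\{x\in\tilde R\cap U\mid\lambda_{m+1}(x)<0\}.$$

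The set $R$ is relatively open in $\tilde R$. On $U$ the admissible subspace $E(x)$ is unique. Its orthogonal projector $P(x)$ and the *projected gradient* $u=Pg$ are analytic there, and locally so are $v_1,\dots,v_m$. We define
$$M(x)=P(x)\,Du(x)|_{E(x)}:E(x)\to E(x).$$

Let $H_E$ denote the restriction of $H$ to $E$. Differentiating $Hv_i=\lambda_iv_i$ shows that a perturbation $\dot H$ of the Hessian gives
$$P\dot v_i=(\lambda_iI-H_E)^{-1}P\dot Hv_i,\qquad i\le m. \tag{2}$$
Since $u=g-\sum_{i\le m}(g^Tv_i)v_i$, it follows that
$$M=H_E+\sum_{i=1}^m(g^Tv_i)(H_E-\lambda_iI)^{-1}T_i, \tag{3}$$
where $T_i$ is the symmetric operator on $E$ given by $\eta^TT_i\xi=\nabla^3\hat p\,[v_i,\xi,\eta]$.

**Definition 2.2.** A *flat arc* is an analytic curve $\gamma$ in $U$ such that $0\ne\gamma'(t)\in E(\gamma(t))$ and $u(\gamma(t))=0$ for all $t$.

Along a flat arc we have $M\gamma'=0$. For hypersurface ridges, the form of the Gaussian kernel excludes these arcs altogether. The proof is given in Appendix A.

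**Lemma 2.1.** *If $m=d-1$, then there are no flat arcs, for any sample and any bandwidth.*

### 2.2 Ridge Sets of Generic Samples

We distinguish three sets of degenerate points:
$$\begin{aligned}Z_1&=\tilde R\setminus R,\\ Z_2&=\{x\in\tilde R\mid\lambda_{m+1}(x)=0,\text{ and either }x\notin U\text{ or }\det M(x)=0\},\\ Z_3&=\{x\in R\mid\operatorname{rank}M(x)\le n-2\}.\end{aligned}$$
We write $a\rightharpoonup b$ if $a\ne b$, $H(a)(b-a)=0$, and some subspace admissible at $a$ contains $b-a$ and is orthogonal to $g(a)$. The next lemma is also proved in Appendix A.

**Lemma 2.2.** *Fix $h>0$ and suppose that*
$$N>3d+3\binom{d+m+3}{d}. \tag{4}$$
*Then Lebesgue almost every sample has the following properties.*

*(G1) No flat arc passes through a point of $R$ at which $\operatorname{rank}M=n-1$.*

*(G2) The dimension of $Z_3$ is at most $\max\{m-4,0\}$. If $m\le6$, the map $(\hat p,\|g\|)$ has countable fibres on $Z_3$.*

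*(G3) If $m\le3$, then $(\hat p,\|g\|)$ has countable fibres on $Z_1$, and $\hat p$ has countable fibres on $Z_2$.*

*(G4) If $m\le3$, then no level set of $\hat p$ contains points with $a\rightharpoonup b\in Z_2$, or points with $a\rightharpoonup b\rightharpoonup c\in Z_1$.*

We call a sample with these properties *generic*. For a fixed bandwidth and under (4), an independent sample from any probability density is generic with probability one. This includes the generative model of [18]. For ridge curves, (4) reads $N>51$ in the plane and $N>114$ in $\mathbb R^3$.

## 3 Projection onto Ridge Set

In Subsection 3.1 we embed the GTRN method in a family with a parameter $\theta\in[0,1]$ and locate the accumulation points of every member. Convergence is proved for $\theta>0$ in Subsection 3.2, and for the original method, $\theta=0$, in Subsection 3.3.

### 3.1 Trust Region Newton Method with a Tilt

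At an iterate $x_k$ we write $g_k=g(x_k)$, $H_k=H(x_k)$ and $Q_k(s)=g_k^Ts+\frac12s^TH_ks$. We also use the increasing function
$$\psi(r)=\frac r{4\log(e+1/(hr))},\qquad\psi(0)=0.$$

**Algorithm 1.** Given $x_0\in\mathbb R^d$, $\Delta_{\max}>0$ and $\theta\in[0,1]$, set $\Delta_0=\Delta_{\max}/4$ and repeat the following for $k=0,1,\dots$

1. Choose a subspace $E_k$ admissible at $x_k$. Let $u_k$ be the projection of $g_k$ onto $E_k$, and let $q_k=g_k-u_k$. Stop if $u_k=0$ and $\lambda_{m+1}(x_k)\le0$.
2. Choose a maximizer $s_k$ of $Q_k(s)$ subject to $s\in E_k$ and $\|s\|\le\Delta_k$.
3. Set $z_k=s_k+\min\{h^2,\theta\|s_k\|/\|q_k\|\}\,q_k$, with $z_k=s_k$ if $q_k=0$.
4. Set $\rho_k=[\hat p(x_k+z_k)-\hat p(x_k)]/Q_k(z_k)$ if
$$Q_k(z_k)\ge\theta\,\psi(\|g_k\|)\,\|s_k\|, \tag{5}$$
and set $\rho_k=0$ otherwise.
5. Set $\Delta_{k+1}=\Delta_k/2$ if $\rho_k<\frac14$. Set $\Delta_{k+1}=\min\{2\Delta_k,\Delta_{\max}\}$ if $\rho_k>\frac34$ and $\|s_k\|=\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k$.
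6. If $\rho_k>\frac1{10}$, accept the step and set $x_{k+1}=x_k+z_k$. Otherwise set $x_{k+1}=x_k$.

For $\theta=0$ we have $z_k=s_k$, the test (5) always holds, and we recover the GTRN iteration. As in the analysis of [18], the subproblems are solved exactly and the stopping tolerance is switched off. For $\theta>0$, a truncated mean-shift step orthogonal to $E_k$ is added. This tilts the step out of $E_k$ by at most $\arctan\theta$ and needs no additional evaluations.

All results hold for arbitrary choices in steps 1 and 2. If the algorithm stops, it does so at a point of $\tilde R$, so we consider only infinite runs. The values $\hat p(x_k)$ are nondecreasing and tend to a limit $p^*$, and the iterates are bounded. We denote their set of accumulation points by $\Omega$ and the set of accepted indices by $\mathcal A$. Note that $\hat p=p^*$ on $\Omega$.

By the optimality conditions of Moré and Sorensen [16], applied in $E_k$, there is $\kappa_k\ge\max\{0,\lambda_{m+1}(x_k)\}$ such that
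$$(\kappa_kI-H_k)s_k=u_k,\qquad\kappa_k(\Delta_k-\|s_k\|)=0. \tag{6}$$

**Lemma 3.1.** *Every iteration satisfies*
$$Q_k(z_k)\ge Q_k(s_k)\ge\tfrac12\max\big\{\|u_k\|\min\{h^2\|u_k\|,\Delta_k\},\ \lambda_{m+1}(x_k)\Delta_k^2\big\}, \tag{7}$$
$$Q_k(z_k)\ge\tfrac14\|g_k\|\min\{h^2\|g_k\|,\theta\|s_k\|\}, \tag{8}$$
$$|\hat p(x_k+z_k)-\hat p(x_k)-Q_k(z_k)|\le L\|s_k\|^3. \tag{9}$$
*The test (5) holds whenever $\theta\|s_k\|\le h^2\|g_k\|$. Moreover, $\rho_k\ge\frac12$ whenever $\Delta_k\le c_0\|u_k\|$, where $c_0=\min\{h^2,1/(4L\Delta_{\max})\}$.*

*Proof.* Since $H_k\succeq-h^{-2}I$, we have $Q_k(\tau v)\ge\tau\|v\|^2/2$ for $v\in\{u_k,q_k\}$ and $0\le\tau\le h^2$. Since $E_k$ is invariant under $H_k$, this gives
$$Q_k(z_k)=Q_k(s_k)+Q_k(z_k-s_k)\ge Q_k(s_k)+\tfrac12\|q_k\|\min\{h^2\|q_k\|,\theta\|s_k\|\}.$$
Comparing $s_k$ with the feasible multiples of $u_k$ and with $\pm\Delta_kv_{m+1}$ yields (7). One of $\|u_k\|$ and $\|q_k\|$ is at least $\|g_k\|/\sqrt2$, and $\Delta_k\ge\theta\|s_k\|$, so (8) follows. Taylor's theorem and $\|z_k\|\le\sqrt2\|s_k\|$ give (9).

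The claim about (5) follows from (8) and $\psi(r)\le r/4$. If $\Delta_k\le c_0\|u_k\|$, then (5) therefore holds, and (7) and (9) give $|\rho_k-1|\le2L\Delta_k^2/\|u_k\|\le\frac12$. □

The next theorem adapts a standard trust region argument (see [7, Chapter 6]) to discontinuous subspaces.

**Theorem 3.1.** *For every $\theta\in[0,1]$, every sample and every starting point, $\Omega\subset\tilde R$.*

*Proof.* Suppose that $\bar x\in\Omega\setminus\tilde R$. Since limits of admissible subspaces are admissible, there are $r,\delta>0$ such that each $x_k$ in the closed ball $B=B(\bar x;r)$ satisfies $\|u_k\|\ge\delta$ or $\lambda_{m+1}(x_k)\ge\delta$. Let
$$0<\bar\Delta<\min\{1,\ h^2\delta,\ \delta/(8L),\ r/6,\ \Delta_{\max}/2\},$$
and consider an iteration with $x_k\in B$ and $\Delta_k\le\bar\Delta$.

If $\|s_k\|<\Delta_k$, then $\kappa_k=0$, so $\lambda_{m+1}(x_k)\le0$ and $\|u_k\|\le L\bar\Delta<\delta$. This is impossible, and thus $\|s_k\|=\Delta_k$. By (7), $Q_k(z_k)\ge\delta\Delta_k^2/2$.

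The test (5) holds if $\theta\Delta_k\le h^2\|g_k\|$. Otherwise $\|g_k\|<\bar\Delta/h^2$, and (8) gives $Q_k(z_k)\ge h^2\|g_k\|^2/4$. Taking the geometric mean of the two lower bounds, we get $Q_k(z_k)\ge h\sqrt{\delta/8}\,\|g_k\|\Delta_k$. As $\psi(t)/t\to0$ for $t\to0$, the test holds in this case too once $\bar\Delta$ is small enough. Now (9) gives $\rho_k>\frac34$, so the step is accepted and the radius doubles.

Start from any iterate in $B(\bar x;r/2)$. The consecutive steps with radius at most $\bar\Delta$ have total length at most $2\sqrt2\bar\Delta<r/2$. Hence we reach an iterate in $B$ whose radius exceeds $\bar\Delta$. The first step accepted from that point has radius greater than $\bar\Delta/2$, and by (7) it increases $\hat p$ by at least $\delta\bar\Delta^2/80$. This happens infinitely often, which contradicts $\hat p(x_k)\to p^*$. □

Without a restriction on the sample or a change to the method, $\Omega$ need not be a single point.

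**Example 3.1.** Let $\theta=0$, $d=2$, $m=N=h=1$ and $y_1=0$, and take $0<\|x_0\|<\Delta_0$. Then $H=-I$, every line is admissible, and $x_{k+1}$ is the projection of $x_k$ onto $E_k^\perp$. Choose $E_k^\perp$ at the angle $1/(k+1)$ counterclockwise from $x_k$. The norms tend to $\|x_0\|\prod_{j\ge1}\cos(1/j)>0$, while the angles have an infinite sum. With this choice of eigenvectors, $\Omega$ is a circle.

### 3.2 Convergence Analysis of the Tilted Method

The tilt makes the increase of $\hat p$ per unit length comparable to the full gradient. This allows us to use the ordinary Łojasiewicz inequality.

**Theorem 3.2.** *Let $0<\theta\le1$. For every sample, every $0\le m<d$ and every starting point, $\sum_k\|z_k\|<\infty$, and $\{x_k\}$ converges to a point of $\tilde R$. The first index $k_\varepsilon$ with $\|u_k\|<\varepsilon$ satisfies $k_\varepsilon=o(1/\varepsilon)$ as $\varepsilon\to0$.*

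*Proof.* Put $e_k=p^*-\hat p(x_k)$. Cover the compact set $\{\hat p=p^*\}$ by finitely many of the neighbourhoods in Theorem B.1. This gives $c>0$ and $\alpha\in(0,1)$ with $\|g_k\|\ge ce_k^\alpha$ for large $k$. Fix $\beta\in(\alpha,1)$. Since $\psi$ loses only a logarithmic factor, $\psi(\|g_k\|)\ge e_k^\beta$ for large $k$.

For large $k\in\mathcal A$ we have $e_k>0$, and (5) gives $e_k-e_{k+1}\ge\frac\theta{10}e_k^\beta\|s_k\|$. By concavity of $t^{1-\beta}$,
$$\|s_k\|\le\frac{10}{\theta(1-\beta)}\big(e_k^{1-\beta}-e_{k+1}^{1-\beta}\big).$$
Hence $\sum_{k\in\mathcal A}\|s_k\|<\infty$.

The radius increases only at accepted iterations, and then by at most $\|s_k\|$. A rejection decreases it by at least $\|s_k\|/2$. Since the radius stays positive,
$$\sum_{k\notin\mathcal A}\|s_k\|\le2\Delta_0+2\sum_{k\in\mathcal A}\|s_k\|.$$
Thus $\sum_k\|z_k\|<\infty$. The iterates converge, and the limit lies in $\tilde R$ by Theorem 3.1.

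For $k<k_\varepsilon$, Lemma 3.1 shows that the radius is reduced only if $\Delta_k>c_0\varepsilon$. Consequently $\Delta_k\ge\min\{\Delta_0,c_0\varepsilon/2\}$ for these $k$. By (6), $\|s_k\|\ge\min\{\Delta_k,\|u_k\|/L\}\ge c_1\varepsilon$ for $\varepsilon\le1$, with $c_1>0$ independent of $\varepsilon$. Therefore
$$c_1\varepsilon k_\varepsilon\le\sum_k\min\{c_1\varepsilon,\|s_k\|\},$$
and the right-hand side tends to zero by dominated convergence. □

The condition $\|u_k\|<\varepsilon$ is the stopping criterion of [18]. The usual worst-case bound for trust region methods is $O(\varepsilon^{-2})$ (see [6]). Our bound has a smaller exponent, but it is not uniform over samples and starting points.

A small tilt does not make the method slide to a mode when it starts near an attracting part of the ridge. This follows from a local estimate of the kind proved for mean shift in [19, 22].

**Proposition 3.1.** *Let $\bar x\in R$, and suppose that $I-MH_E^{-1}$ has spectral radius less than one at $\bar x$. There are $C>0$ and $\sigma<1$ such that, for small $\theta\ge0$ and $x_0$ near $\bar x$, the iterates converge to a point $x^*\in R$ with $\|x_k-x^*\|\le C\sigma^k\operatorname{dist}(x_0,R)$.*

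*Proof.* Near $\bar x$ we have $\lambda_{m+1}\le-\delta<0$. With radius $\Delta_0$, the subproblem has the interior solution $s=-H_E^{-1}u$, whose model value is at least $\delta\|s\|^2/2$. If $\theta\le h^2\delta$, then (5) holds by Lemma 3.1. By (9), the step $z$ is accepted and the radius is unchanged.

Put $\omega=P(\bar x)u$, so that $\|u-\omega\|=O(\|x-\bar x\|\,\|u\|)$. Taylor's theorem gives
$$\omega(x+z)=(I-MH_E^{-1})(\bar x)\,\omega(x)+O\big((\theta+\|x-\bar x\|)\|\omega(x)\|\big).$$
In a suitable norm, $\omega$ therefore contracts by a fixed factor $\sigma<1$ when $\theta$ and $\|x-\bar x\|$ are small. Since $\|z\|=O(\|\omega\|)$ and $\|\omega(x_0)\|=O(\operatorname{dist}(x_0,R))$, summing a geometric series shows that the iterates stay near $\bar x$ and satisfy the estimate. □

### 3.3 Convergence Analysis of the Original Method

In this subsection $\theta=0$. The acceptance rule gives $\sum_{k\in\mathcal A}Q_k(s_k)<\infty$, and by (6),
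$$Q_k(s_k)=\tfrac12s_k^T(\kappa_kI-H_k)s_k+\tfrac12\kappa_k\|s_k\|^2, \tag{10}$$
where both terms are nonnegative. This does not bound the length of the path. We look instead for functions that change only to second order along the steps, since these restrict where the iterates can drift.

**Definition 3.1.** A point $\bar x\in\Omega$ is *summable* if there is a ball $B$ centred at $\bar x$ such that
$$\sum_{k\in\mathcal A,\ x_k\in B}\big(\|s_k\|^2+\|u_k\|\|s_k\|\big)<\infty. \tag{11}$$
A *jump* from $a$ to $b\ne a$ is an accumulation point $(a,b)$ of the pairs $(x_k,x_{k+1})$.

**Lemma 3.2.**

*(i) If there is a jump from $a$ to $b$, then $a\rightharpoonup b$.*

*(ii) A point $\bar x\in\Omega$ with $\lambda_{m+1}(\bar x)<0$ is summable.*

*(iii) A point $\bar x\in\Omega\cap U$ is summable if $M(\bar x)$ is nonsingular and there is no jump from $\bar x$.*

*Proof.* (i) Along a subsequence that defines the jump, the steps are eventually accepted, $Q_k(s_k)\to0$ and $s_k\to b-a\ne0$. Hence $u_k\to0$ by (7) and $\kappa_k\to0$ by (10). We may assume that the subspaces $E_k$ converge. Their limit is admissible at $a$, contains $b-a$ and is orthogonal to $g(a)$. Passing to the limit in (6) gives $H(a)(b-a)=0$.

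(ii) Choose a ball on which $\lambda_{m+1}\le-\delta<0$. There $Q_k(s_k)\ge\frac12(\kappa_k+\delta)\|s_k\|^2$ by (10), and $\|u_k\|\le(\kappa_k+L)\|s_k\|$ by (6). Each term of (11) is therefore $O(Q_k(s_k))$.

(iii) There is no jump from $\bar x$. So for each $\eta>0$ there is a ball $B$ centred at $\bar x$ such that $\|s_k\|\le\eta$ for all but finitely many $k\in\mathcal A$ with $x_k\in B$. Take $\eta$ and $B$ small. Since $M(\bar x)$ is nonsingular, Taylor's theorem gives a constant $c>0$ such that, for these $k$, both $x_k$ and $x_{k+1}$ lie in $U$ and
$$\|u_{k+1}-u_k\|\ge2c\|s_k\|.$$

If $\|u_k\|\ge c\|s_k\|$, the $k$th term of (11) is $O(Q_k(s_k))$ by (7). Otherwise that term is at most $(1+c)\|s_k\|^2$, and $\|u_{k+1}\|\ge c\|s_k\|>0$. By Lemma 3.1 there is then a next accepted index $k'$. It satisfies $u_{k'}=u_{k+1}$ and
$$\Delta_{k'}\ge\tfrac12\min\{\Delta_k,c_0\|u_{k+1}\|\}\ge\tfrac12\min\{1,c_0c\}\|s_k\|.$$
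Thus $\|s_k\|^2=O(Q_{k'}(s_{k'}))$ by (7). The map $k\mapsto k'$ is injective, so (11) follows. □

**Lemma 3.3.** *Suppose that $\{x_k\}$ diverges and that $\bar x\in\Omega$ is summable. Let $\pi$ be a $C^2$ map defined near $\bar x$ such that $\|D\pi(x_k)s_k\|\le C\|u_k\|\|s_k\|$ for $x_k$ near $\bar x$. Then every sufficiently small sphere centred at $\bar x$ contains a point $y\in\Omega$ with $\pi(y)=\pi(\bar x)$. This applies in particular to $\pi=\|g\|^2$.*

*Proof.* For small $r>0$, infinitely many iterates lie outside $B(\bar x;r)$. Choose $k_j\to\infty$ with $x_{k_j}\to\bar x$, and let $l_j>k_j$ be the first index with $\|x_{l_j}-\bar x\|>r$. By (11), the accepted steps starting in $B(\bar x;r)$ tend to zero. A subsequence of $\{x_{l_j}\}$ therefore converges to a point $y\in\Omega$ with $\|y-\bar x\|=r$.

By Taylor's theorem, $\|\pi(x_{l_j})-\pi(x_{k_j})\|$ is at most a constant times a tail of the series (11). Hence $\pi(y)=\pi(\bar x)$. For $\pi=\|g\|^2$, we have $D\pi(x_k)s_k=2g_k^TH_ks_k=2u_k^TH_ks_k$, because $H_ks_k\in E_k$. □

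**Lemma 3.4.** *If $\{x_k\}$ diverges, then every point $\bar x\in\Omega\cap R$ with $\operatorname{rank}M(\bar x)\ge n-1$ lies on a flat arc.*

*Proof.* By the rank assumption, there is a constant $(n-1)\times d$ matrix $A$ such that the differential of $\phi=Au$ maps $E(\bar x)$ onto $\mathbb R^{n-1}$. Near $\bar x$, choose analytic vector fields $X_1,\dots,X_n$ that span $E$ and satisfy
$$D\phi_j\,X_l=\delta_{jl},\qquad j<n,\quad l\le n.$$
The set $S=\{\phi=0\}$ is locally an analytic manifold of dimension $m+1$ through $\bar x$, and $X_n$ is tangent to it. Let $\chi(\zeta)$, $\zeta\in\mathbb R^m$, parametrize an analytic hypersurface of $S$ that is transversal to $X_n$, with $\chi(0)=\bar x$. Writing $\exp(X)$ for the time-one flow of $X$, define
$$\Psi(a,t,\zeta)=\exp\Big(\sum_{l<n}a_lX_l\Big)\exp(tX_n)\,\chi(\zeta).$$

This is an analytic coordinate system near $\bar x$, and $\phi(\Psi(a,t,\zeta))=a$. On $S=\{a=0\}$, the coordinate fields of $a$ and $t$ are $X_1,\dots,X_n$. Let $\pi$ be the $\zeta$-component of $\Psi^{-1}$. Then $D\pi\,P$ vanishes on $S$, and so
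$$\|D\pi\,P\|=O(\|\phi\|)=O(\|u\|).$$

Lemmata 3.2(ii) and 3.3 now give points $y\in\Omega\setminus\{\bar x\}$ arbitrarily close to $\bar x$ with $\pi(y)=0$. By Theorem 3.1 they satisfy $u(y)=0$, and hence $\phi(y)=0$. They therefore lie on the integral curve $\gamma(t)=\Psi(0,t,0)$ of $X_n$. The zeros of the analytic map $u\circ\gamma$ thus accumulate at $0$, and $u\circ\gamma$ vanishes identically. □

We can now strengthen [18, Corollary 3.1]. The assumptions of that corollary provide an accumulation point in $R$, which is the hypothesis of the next theorem.

**Theorem 3.3.** *Let $\theta=0$, and suppose that $\{x_k\}$ has an accumulation point $\bar x\in R$. Then the whole sequence converges to $\bar x$ in each of the following cases:*

*(i) $M(\bar x)$ is nonsingular;*

*(ii) $m=d-1$;*

*(iii) the sample is generic and $m\le6$;*

*(iv) the sample is generic, $m>6$, and $\bar x$ lies outside the set $Z_3$, whose dimension is at most $m-4$.*

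*Proof.* Suppose that the sequence diverges. By Lemma 3.4, every point of $\Omega\cap R$ either belongs to $Z_3$ or lies on a flat arc and has $\operatorname{rank}M=n-1$. Both alternatives are impossible for $\bar x$ in case (i). In case (ii), the set $Z_3$ is empty, and Lemma 2.1 excludes flat arcs.

For a generic sample, (G1) gives $\Omega\cap R\subset Z_3$, which settles case (iv). All accumulation points near $\bar x$ lie in $R$, because $\Omega\subset\tilde R$ and $R$ is open in $\tilde R$. By Lemmata 3.2(ii) and 3.3, uncountably many of them have the same values of $\hat p$ and $\|g\|$. In case (iii), this contradicts (G2). □

Our last theorem makes no assumption on the accumulation points. It allows eigenvalue crossings and a singular Hessian in the limit.

**Theorem 3.4.** *Let $\theta=0$, $m\le3$ and $h>0$, and let $N$ satisfy (4). For almost every sample, every sequence generated by Algorithm 1, from any $x_0\in\mathbb R^d$ and with any $\Delta_{\max}>0$, converges to a point of $\tilde R$.*

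*Proof.* Let the sample be generic, and suppose that the sequence diverges. By Theorems 3.1 and 3.3, $\Omega\subset Z_1$. No point of $\Omega$ is summable, since Lemma 3.3 would then give an uncountable fibre of $(\hat p,\|g\|)$ on $Z_1$, contrary to (G3). By Lemma 3.2(ii), $\lambda_{m+1}=0$ on $\Omega$. By Lemma 3.2(iii), every point of $\Omega$ either belongs to $Z_2$ or is the starting point of a jump.

Suppose that there is a jump from $a$ to $b$. Then $b\in\Omega$, so either $b\in Z_2$ or there is a jump from $b$ to some $c\in\Omega\subset Z_1$. All these points lie in the level set $\{\hat p=p^*\}$. Both alternatives contradict Lemma 3.2(i) and (G4).

Hence there are no jumps. It follows that $\Omega\subset Z_2$ and that $\|x_{k+1}-x_k\|\to0$. By (G3), $\Omega$ is countable. On the other hand, a divergent sequence whose steps tend to zero has an accumulation point on every small sphere around a given accumulation point, as in the proof of Lemma 3.3. This is a contradiction. □

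## 4 Conclusions and Discussion

We studied whether the trust region Newton method of [18] assigns a single projection to a given point. For the original method and a generic sample, it does so from every starting point when $m\le3$. When one accumulation point is a proper ridge point, it does so for $m\le6$, and for hypersurface ridges no genericity is needed. With an arbitrarily small tilt and the test (5), it does so in all cases, along a path of finite length.

Some questions remain open. For the original method with $m\ge4$, our theorems do not cover sequences that accumulate only in $\tilde R\setminus R$. For $7\le m\le d-2$, accumulation in $Z_3$ is not covered either. The limits in Theorems 3.2 and 3.4 are only guaranteed to be weak ridge points. This cannot be improved for every starting point, because the algorithm may stop at a starting point in $\tilde R\setminus R$. Finally, we have assumed exact solution of the subproblems and have not tested the tilted method numerically.

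## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

[4] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, 2022.

[7] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[8] S. T. Dinh and K. Kurdyka. Horizontal gradient of polynomial functions for the standard Engel structure on $\mathbb R^4$. arXiv:1401.5399, 2014.

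[9] S. T. Dinh, K. Kurdyka, and P. Orro. Gradient horizontal de fonctions polynomiales. *Annales de l'Institut Fourier*, 59(5):1999–2042, 2009.

[10] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Nonparametric ridge estimation. *The Annals of Statistics*, 42(4):1511–1545, 2014.

[11] Y. A. Ghassabeh, T. Linder, and G. Takahara. On some convergence properties of the subspace constrained mean shift. *Pattern Recognition*, 46(11):3140–3147, 2013.

[12] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[13] D. K. Hoffman, R. S. Nord, and K. Ruedenberg. Gradient extremals. *Theoretica Chimica Acta*, 69:265–279, 1986.

[14] E. R. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90(4):1151–1164, 1968.

[15] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[16] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

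[17] U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. *Journal of Machine Learning Research*, 12:1249–1286, 2011.

[18] S. Pulkkinen, M. M. Mäkelä, and N. Karmitsa. A generalized trust region Newton method applied to noise reduction. TUCS Technical Report 1061, 2012. A journal version appeared in *Computational Optimization and Applications*, 57(1):129–165, 2014. Theorem numbers refer to the report.

[19] W. Qiao. Stable density ridges: consistency and convergence of subspace constrained mean shift. arXiv:2608.05112, 2026.

[20] W. Qiao and W. Polonik. Algorithms for ridge estimation with convergence guarantees. arXiv:2104.12314, 2021.

[21] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

[22] Y. Zhang and Y.-C. Chen. Linear convergence of the subspace constrained mean shift algorithm: from Euclidean to directional data. arXiv:2104.14977, 2021.

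## A Proofs of Lemmata 2.1 and 2.2

*Proof of Lemma 2.1.* Suppose that $\gamma$ is a flat arc, parametrized by arc length. Then $v=\gamma'$ is a unit eigenvector of $H(\gamma)$ for the simple eigenvalue $\lambda_d$.

Let $\mathcal K$ be the field of quotients of real analytic functions on the parameter interval. It is a differential field with constants $\mathbb R$. Let $\alpha_1,\dots,\alpha_{N+d}\in\mathcal K$ be the functions $h^{-2}y_i^T\gamma$ together with the coordinates of $\gamma$. Let $F$ be the field of elements of $\mathcal K$ that are algebraic over $\mathbb R(e^{\alpha_1},\dots,e^{\alpha_{N+d}})$.

The weights $w_i(\gamma)$ belong to $F$. By (1), so do the entries of $\mu(\gamma)$ and $H(\gamma)$, and hence also $\lambda_d(\gamma)$. The kernel of $H-\lambda_dI$ is spanned by a vector $v_0\in F^d$. Thus $v=cv_0$ with $c^2v_0^Tv_0=1$, which shows that $v\in F^d$. Consequently $(e^{\alpha_i})'=\alpha_i'e^{\alpha_i}\in F$, and $F$ is closed under differentiation. Finally, $u(\gamma)=0$ and (1) give
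$$v^T\gamma=v^T\mu(\gamma)\in F. \tag{12}$$

Let $A=\{a\in\mathbb R^d\mid a^T\gamma\in F\}$, and let $b_1,\dots,b_s$ be an orthonormal basis of $A^\perp$. The functions $b_j^T\gamma$ have derivatives in $F$, so by Theorem B.3 they are algebraically independent over $F$. By (12),
$$\sum_{j\le s}(v^Tb_j)(b_j^T\gamma)\in F.$$
Hence $v^Tb_j=0$ for each $j$. Then $b_j^T\gamma$ is constant and $b_j\in A$, which is impossible. Therefore $s=0$, and every $\alpha_i$ belongs to $F$.

Choose a maximal subfamily of the $\alpha_i$ that is linearly independent over $\mathbb Q$ modulo constants. Its size $r$ is positive, since $\gamma$ is not constant. Every $e^{\alpha_i}$ is algebraic over the field generated by $\mathbb R$ and the $r$ corresponding exponentials, so $F$ has transcendence degree at most $r$ over $\mathbb R$. By Theorem B.2, this degree is at least $r+1$, a contradiction. □

For Lemma 2.2, let $J$ be the space of polynomials on $\mathbb R^d$ of degree at most $m+3$, and put $\nu=\dim J=\binom{d+m+3}d$. Let $j\hat p(x)\in J$ be the Taylor polynomial of $\hat p(x+\cdot)$ at the origin. We first prove a version of multijet transversality (see [12]) in which only the sample is perturbed. Its dimension count is of the type used in [21].

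**Lemma A.1.** *Assume (4). Let $1\le\ell\le3$, and let $W\subset(\mathbb R^d\times J)^\ell$ be semialgebraic of codimension at least $c$. For almost every sample, the tuples of distinct points $(x^1,\dots,x^\ell)$ with $(x^i,j\hat p(x^i))_{i\le\ell}\in W$ form a finite union of manifolds of dimension at most $\ell d-c$. There are no such tuples if $c>\ell d$.*

*Proof.* Suppose that, for some distinct points $x^i$, the derivative of $(j\hat p(x^i))_{i\le\ell}$ with respect to $Y$ is not surjective. Exponentiation is a diffeomorphism of $J$ onto an open subset of $J$, so the same holds for the Taylor polynomials of $e^{\hat p}$. Some nonzero linear functional on $J^\ell$ then annihilates the image of this derivative.

Apply this functional to the Taylor polynomials of a single kernel centred at $y$. The result is a function
$$G(y)=\sum_{i\le\ell}r_i(y)\,e^{-\|x^i-y\|^2/(2h^2)},\qquad r_i\in J,$$
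whose gradient vanishes at $y_1,\dots,y_N$. The $r_i$ are not all zero, because the Hermite polynomials are linearly independent. The functions $e^{y^Tx^i/h^2}$ are linearly independent over the polynomials, so $G\not\equiv0$. Since $G$ vanishes at infinity, also $\partial_1G\not\equiv0$, and the zero set of $\partial_1G$ has dimension at most $d-1$.

Consider all $((x^i,r_i)_{i\le\ell},Y)$ with distinct $x^i$, with the $r_i$ not all zero, and with $\partial_1G=0$ at every sample point. They form a semianalytic set of dimension at most $3(d+\nu)+N(d-1)$, which is less than $Nd$ by (4). Its projection to the sample space is therefore a null set.

For samples outside this null set, every tuple of distinct points lies in the open set where the map
$$(x^1,\dots,x^\ell,Y)\mapsto(x^i,j\hat p(x^i))_{i\le\ell}$$
is a submersion. Decompose $W$ into finitely many manifolds. Their preimages in this open set are manifolds of codimension at least $c$. Sard's theorem, applied to the projections of these preimages to the sample space, gives the claim. □

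**Lemma A.2.** *Assume (4). Let $W\subset J$ be semialgebraic and invariant under addition of constants and multiplication by positive numbers. Put $Z=\{x\mid j\hat p(x)\in W\}$. The following hold for almost every sample.*

*(i) If $\operatorname{codim}W\ge d-1$, then $\hat p$ has countable fibres on $Z$.*

*(ii) If $\operatorname{codim}W\ge d-2$, then $(\hat p,\|g\|)$ has countable fibres on $Z$.*

*Proof.* The fibres are semianalytic, so an uncountable fibre contains an arc. The $\ell$-tuples of distinct points of this arc form a set of dimension $\ell$.

(i) The pairs in $W^2$ with equal constant terms have codimension at least $2(d-1)+1$. By Lemma A.1, the corresponding pairs of distinct points form a set of dimension at most one, which excludes an arc.

(ii) By Lemma A.1, $\hat p$ has only countably many critical points. We may therefore remove from $W$ the polynomials with zero gradient at the origin. By invariance, $W$ is then semialgebraically a product $W'\times\mathbb R\times(0,\infty)$, where the last two coordinates are the value and the gradient norm. The triples in $W^3$ that agree in both coordinates have codimension at least $3(d-2)+4$. The corresponding triples of distinct points form a set of dimension at most two, which again excludes an arc. □

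The definitions of Section 2 make sense for any analytic function $f$ in place of $\hat p$. For $i=1,2,3$, let $W_i$ be the set of $f\in J$ for which $0\in Z_i$. For $\xi\ne0$, let $W_4(\xi)$ be the set of $f\in J$ for which $0\rightharpoonup\xi$. These sets have the invariance required in Lemma A.2. They are semialgebraic, the last one jointly in $(\xi,f)$.

**Lemma A.3.** *The codimensions of $W_1$, $W_2$, $W_3$ and $W_4(\xi)$ are at least $n+1$, $\min\{n+2,d\}$, $\min\{n+4,d\}$ and $d+n$, respectively.*

*Proof.* All derivatives are taken at the origin. For an $n$-dimensional subspace $E$, let $J_E\subset J$ consist of the polynomials with $HE\subset E$ and $g\perp E$. This is a linear subspace of codimension $mn+n$. Within it, $H_E$, $H_{E^\perp}$, $g\in E^\perp$ and the higher derivatives vary freely. The subspaces $E$ form a manifold of dimension $mn$. A condition of codimension $c$ in each $J_E$ therefore defines a set of codimension at least $n+c$ in $J$.

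*The set $W_1$.* Here $\det H_E=0$ or $H$ has a repeated eigenvalue. Each is a nontrivial polynomial condition in $J_E$.

*The set $W_2$.* Here $\det H_E=0$, which suffices if $m=0$. Let $m\ge1$ and fix $H_E$. If $0\notin U$, then $H_{E^\perp}$ is singular or has a repeated eigenvalue, which is a further condition. The same is true of $g=0$. In the remaining case some $g^Tv_i$ is nonzero, and by (3), $\det M$ is a nonzero polynomial in $T_i$.

*The set $W_3$.* Here some $g^Tv_i$ is nonzero, since otherwise $M=H_E$ would be nonsingular. Fix everything except $T_i$. Up to an invertible factor, $M$ equals $C+T_i$ for a fixed matrix $C$.

Consider a manifold of symmetric matrices $T_i$ on which $C+T_i$ has constant rank at most $n-2$. Each of its tangent vectors $S$ satisfies $a^TSb=0$ for $a$ in the left kernel and $b$ in the right kernel of $C+T_i$. These are at least three independent conditions, because the products of linear forms taken from two planes span at least three dimensions. Thus the codimension is at least three for any fixed gradient and Hessian. This suffices if $m\le1$.

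Let $m\ge2$. If only one $g^Tv_i$ is nonzero, or if $H_E$ has a repeated eigenvalue, we have a fourth condition. Otherwise choose $i\ne i'$ with $g^Tv_i$ and $g^Tv_{i'}$ nonzero, and use the eigenbasis $v_{m+1},\dots,v_d$ of $E$. For $j\ne l$, the entries $M_{jl}$ and $M_{lj}$ depend on $(g^Tv_i)(T_i)_{jl}$ and $(g^Tv_{i'})(T_{i'})_{jl}$ through the nonsingular Cauchy matrix
$$\begin{pmatrix}(\lambda_j-\lambda_i)^{-1}&(\lambda_j-\lambda_{i'})^{-1}\\(\lambda_l-\lambda_i)^{-1}&(\lambda_l-\lambda_{i'})^{-1}\end{pmatrix}.$$
The diagonal entries can also be prescribed. Hence the affine map $(T_i,T_{i'})\mapsto M$ is onto the $n\times n$ matrices, among which those of rank at most $n-2$ have codimension four.

*The set $W_4(\xi)$.* The subspaces $E$ containing $\xi$ form a manifold of dimension $m(n-1)$, and $H\xi=0$ imposes $n$ conditions in $J_E$. The codimension is at least $mn+2n-m(n-1)=d+n$. □

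**Lemma A.4.** *There is a semialgebraic set $W_5\subset J$ of codimension at least $d+1$ with the following property. If $x\in R$ lies on a flat arc and $\operatorname{rank}M(x)=n-1$, then $j\hat p(x)\in W_5$.*

*Proof.* For $1\le j\le m+1$, let $V_j$ be the set of polynomials $f$ of degree at most $j+2$ for which $0\in R$, $\operatorname{rank}M(0)=n-1$, and some curve $\gamma(t)=\sum_{i=1}^j\gamma_it^i$ with $\gamma_1\ne0$ satisfies
$$(I-P(\gamma))\gamma'=O(t^j),\qquad u(\gamma)=O(t^{j+1}). \tag{13}$$
The derivatives of $P$ and $u$ of order $i$ are semialgebraic functions of the derivatives of $f$ of order at most $i+2$. Hence $V_j$ is semialgebraic, truncation maps $V_j$ into $V_{j-1}$, and $W_5=V_{m+1}$ contains the required Taylor polynomials. It remains to prove that $\operatorname{codim}V_j\ge n+j$.

For $j=1$ we have $g\ne0$ and $\det M=0$, and the bound follows as in Lemma A.3. Let $j\ge2$. It suffices to show that each fibre of the truncation $V_j\to V_{j-1}$ lies in an affine hyperplane of the space of terms of degree $j+2$.

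On such a fibre, $P_0=P(0)$ and $M$ are fixed. Fix unit vectors $\xi,\eta\in E$ spanning the kernels of $M$ and $M^T$. By (13), $\gamma_1$ is a multiple of $\xi$. After reparametrizing and truncating $\gamma$, we may assume that $\gamma_1=\xi$ and that $\xi^T\gamma_i=0$ for $i\ge2$.

Let $2\le i\le j$. The coefficient of $t^{i-1}$ in the first relation of (13) determines $(I-P_0)\gamma_i$ from $\gamma_1,\dots,\gamma_{i-1}$ and the derivatives of $f$ of order at most $i+1$. The coefficient of $t^i$ in $P_0u(\gamma)$ then determines $MP_0\gamma_i$ from these quantities and the derivatives of order $i+2$. Since $M$ is injective on $E\cap\xi^\perp$, induction shows that $\gamma_1,\dots,\gamma_{j-1}$ and $(I-P_0)\gamma_j$ are constant on the fibre.

Multiplying the coefficient of $t^j$ in $u(\gamma)$ by $\eta^T$ eliminates $P_0\gamma_j$. Thus $\eta^Tu^{[j]}(\xi)$ is constant on the fibre, where $u^{[j]}$ is the homogeneous part of $u$ of degree $j$. By (2), adding a homogeneous polynomial $\varphi$ of degree $j+2$ to $f$ changes this number by
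$$\sum_{i\le m}(g^Tv_i)\,\eta^T(H_E-\lambda_iI)^{-1}P_0\nabla^2\varphi(\xi)\,v_i. \tag{14}$$

Choose $i$ with $g^Tv_i\ne0$, and take $\varphi(x)=(v_i^Tx)(\xi^Tx)^j(b^Tx)$ with $b\in E$. Only the $i$th term of (14) remains, and
$$\nabla^2\varphi(\xi)\,v_i=b+j(b^T\xi)\xi$$
ranges over all of $E$. Hence (14) is a nonzero linear functional of $\varphi$, which gives the required hyperplane. □

*Proof of Lemma 2.2.* Property (G1) follows from Lemmata A.1 and A.4, and the dimension bound in (G2) from Lemmata A.1 and A.3. By Lemma A.3, $\operatorname{codim}W_3\ge d-2$ if $m\le6$. If $m\le3$, then $\operatorname{codim}W_1\ge d-2$ and $\operatorname{codim}W_2\ge d-1$. Lemma A.2 now gives the rest of (G2), as well as (G3).

For (G4), note that $a\rightharpoonup b$ means $j\hat p(a)\in W_4(b-a)$. All the sets involved are invariant under addition of constants, so each equality of function values adds one to the codimension. There are three configurations to consider.

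- If $a\rightharpoonup b\in Z_2$, the codimension is at least $(d+n)+(d-1)+1>2d$.
- If $a\rightharpoonup b\rightharpoonup a$, it is at least $2(d+n)>2d$.
- If $a\rightharpoonup b\rightharpoonup c\in Z_1$ with $c\ne a$, it is at least $2(d+n)+(d-2)+2>3d$.

Lemma A.1 excludes all three for almost every sample. □

## B Results from Analytic Geometry and Differential Algebra

We use the following standard facts [4, 5]. Projections of semialgebraic sets are semialgebraic, and a semialgebraic set is a finite union of analytic manifolds. Its preimage under an analytic map is semianalytic, and a semianalytic set is a countable union of analytic manifolds. In both classes, the dimension of a set is at most the dimension of a projection of it plus the largest dimension of a fibre.

**Theorem B.1** (Łojasiewicz [15]). *If $f$ is real analytic near $\bar x$, then there are $c>0$ and $\alpha\in(0,1)$ such that $\|\nabla f(x)\|\ge c|f(x)-f(\bar x)|^\alpha$ in a neighbourhood of $\bar x$.*

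In the next two theorems, $\mathcal K$ is a differential field of characteristic zero with field of constants $C$.

**Theorem B.2** (Ax [3, Theorem 3]). *Let $r\ge1$, and let $\alpha_i\in\mathcal K$ and $\beta_i\in\mathcal K\setminus\{0\}$ satisfy $\beta_i'=\alpha_i'\beta_i$ for $i=1,\dots,r$. If the $\alpha_i$ are linearly independent over $\mathbb Q$ modulo $C$, then $C(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r)$ has transcendence degree at least $r+1$ over $C$.*

**Theorem B.3** (Ostrowski; see [14]). *Let $F$ be a differential subfield of $\mathcal K$ containing $C$. If $a_1,\dots,a_s\in\mathcal K$ have derivatives in $F$ and are algebraically dependent over $F$, then some nontrivial linear combination of them with coefficients in $C$ belongs to $F$.*
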